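# The gap between the VaR and CVaR Fréchet bounds via entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case Conditional Value-at-Risk (CVaR) of a sum of $d$ risks with unknown dependence splits into $d$ univariate problems. The worst-case Value-at-Risk (VaR) does not. The two agree when only marginal means and variances are known, and we ask how far apart they are when more is known. We consider the first $2n$ marginal moments and marginal histograms with arbitrary bins, both under a uniform nondegeneracy assumption. For moments the absolute gap is $O(1/d)$, and this order is attained. For almost every choice of exposures it is governed by the total Shannon entropy $H$ of the worst-case marginal tails. Up to factors polynomial in $d$, it equals $e^{-H}$ for histograms and $e^{-2H}$ for moments, provided that $H\to\infty$ and that some tail has no atom at its mean. For identical risks whose worst-case tail has $r\ge2$ atoms, the gap is $d^{-(2r-3)+o(1)}$ for almost every moment vector, along a set of $d$ of density one. Deciding whether the gap vanishes is NP-hard already with four moments.

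## 1 Introduction

Consider an aggregate position $S_d:=\sum_{i=1}^d\theta_iX_i$ with exposures $\theta_i>0$. The law of each risk factor $X_i$ is known only to lie in an ambiguity set $\mathcal P_i$, and nothing is known about dependence. The marginal model $\mathcal M$ consists of all joint laws compatible with this information. For a fixed level $\alpha\in(0,1)$, put

$$\mathrm{VaR}_\alpha(S):=\sup\{\beta\mid\mathbb P(S\ge\beta)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(S):=\max\{\mathbb E[S\mid A]\mid\mathbb P(A)=\alpha\}.$$

We use the right quantile throughout. The Fréchet bounds $F(\mathrm{VaR},\mathcal M)$ and $F(\mathrm{CVaR},\mathcal M)$ are the suprema of these risk measures of $S_d$ over $\mathcal M$.

Van Parys, Goulart and Embrechts (2016) compute such bounds through a recursion of epi-additions. Their recursion is tractable for means and variances, and for histograms with a common bin width. They observe that with uneven bins the numbers of pieces of the dual functions multiply at each step. Higher moments fall outside their method too, since polynomials of higher degree are not closed under epi-addition.

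Neither difficulty affects the CVaR bound, which is the sum of the $d$ marginal worst cases. It is therefore natural to ask for the size of the gap

$$G_d:=F(\mathrm{CVaR},\mathcal M)-F(\mathrm{VaR},\mathcal M)\ge0 \tag{1}$$

in the two situations that the recursion does not reach. We determine it up to polynomial factors for generic exposures. It is exponentially small, with a rate given by an entropy.

### 1.1 Background

For given means $\mu_i$ and variances $\sigma_i^2$, both bounds equal $\sum_i\theta_i(\mu_i+\sigma_i\sqrt{(1-\alpha)/\alpha})$; see Li et al. (2018). Bounds for a single risk with higher moments go back to Chebyshev, Markov and Stieltjes. We refer to Krein and Nudelman (1977), and to Hürlimann (2002) for VaR and CVaR.

For completely known marginals only the tails matter. The *$\alpha$-tail* of a law is the law of its quantile function at a uniform point of $(1-\alpha,1)$.

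**Fact 1** (Blanchet et al., 2021, Propositions 1 and 3). *If the $X_i$ have known laws with $\alpha$-tails $\nu_i$, then the worst-case VaR is the maximum of $\operatorname{ess\,inf}\sum_i\theta_iY_i$ over all couplings $Y$ of $\nu_1,\dots,\nu_d$.*

The gap thus vanishes when the scaled tails are *jointly mixable*, that is, when they admit a coupling with constant sum. Deciding mixability is NP-hard (Haus, 2015). Under mild conditions the *ratio* of the two bounds tends to one (Puccetti et al., 2013; Wang and Wang, 2015; Embrechts et al., 2015). The general estimates we know of for their *difference* are of constant or growing order in $d$. For identical bounded marginals, Wang and Wang (2015, Corollary 2.3 and Remark 2.6) couple the risks so that the sum stays within a constant of its mean, and show that this is best possible in general.

Our arguments borrow from three other sources. Karmarkar et al. (1986) showed by a second moment method that $d$ random numbers can be split into two groups whose sums differ by about $\sqrt d\,2^{-d}$. Borgs et al. (2004) add a cardinality constraint, whereas we must match all $d$ marginal laws at once. Entropy as the threshold for a point to lie in a random convex hull appears in Dyer et al. (1992). Finally, Dey and Xu (2026) show that smoothness can make Shapley–Folkman duality gaps vanish asymptotically, which is close in spirit to Theorem 2.

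### 1.2 Outline and contributions

Section 2 determines how nearly mixable discrete laws are under generic exposures. This result is the common basis for two Fréchet classes. In both we assume the uniform regularity of Definition 1, and write $H_d$ for the total entropy of the worst-case tails.

(i) *Marginal moments* (Section 3). With $2n$ moments, Theorem 2 gives $G_d=O(1/d)$ and characterizes when $G_d=0$. Theorem 3 gives $G_d=d^{O(1)}e^{-2H_d}$ for almost all exposures.

(ii) *Marginal histograms* (Section 4). Theorem 4 gives $G_d=d^{O(1)}e^{-H_d}$ for almost all exposures.

Both entropy formulas require $H_d\to\infty$. Their lower bounds also require one tail with no atom at its mean. Section 5 treats identical risks and computational hardness, and Section 6 gives an example. To our knowledge these rates are new.

### Notation

We write $[d]=\{1,\dots,d\}$, and $\|x\|_{\mathbb Z}$ for the distance from $x$ to the integers. The entropy of a discrete law is $H(\nu)=-\sum_x\nu(x)\log\nu(x)$. Probability spaces are enlarged by independent randomness when needed. Positive constants $c,C$ may change between occurrences, and depend on the fixed parameters of a statement but never on the number of risks.

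## 2 Mixability under generic exposures

The worst-case tails in both classes have finitely many atoms. We need them to be uniformly nondegenerate.

**Definition 1** (Regular laws). *A finitely supported law is $\kappa$-regular if its atoms lie in $[-1/\kappa,1/\kappa]$, are at least $\kappa$ apart, and have mass at least $\kappa$.*

Fix a compact interval $\Theta\subset(0,\infty)$ of positive length. "Almost all exposures" refers to independent $\theta_1,\theta_2,\dots$ that are uniform on $\Theta$. Couplings may depend on the exposures.

### 2.1 Scenarios in a narrow window

Let $\nu_1,\dots,\nu_N$ be centered $\kappa$-regular laws with at least two atoms each. Let $\mathbb P_0$ be their product and $H\ge cN$ its entropy. We call the points $z$ of its support *scenarios*, and put $T(z)=\sum_i\theta_iz_i$. Let $\mathcal L$ be the space of functions $U(z)=\sum_iU_i(z_i)$ with $\mathbb E_0U_i=0$. A law on scenarios is a coupling of the $\nu_i$ exactly when it annihilates $\mathcal L$.

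**Lemma 1** (Narrow windows). *For every $M$ there are $B$ and $N_0$, depending only on $\kappa,\Theta,M$, with the following property. Let $N\ge N_0$, and fix an interval $J\subseteq[-M,M]$ of length $\delta=N^Be^{-H}$. With probability at least $1-N^{-2}$ over $\theta$, there is a law $\mathbb Q$ on $\{z\mid T(z)\in J\}$ such that*

$$\mathbb E_{\mathbb Q}U=\mathbb E_{\mathbb Q}T\cdot\frac{\mathbb E_0[UT]}{\mathbb E_0[T^2]}\qquad\forall U\in\mathcal L.\tag{2}$$

*Proof.* We show that every nonzero $U\in\mathcal L$ with $\mathbb E_0[UT]=0$ is positive at some scenario with $T(z)\in J$. Finite-dimensional separation then gives a law $\mathbb Q$ on these scenarios that annihilates all such $U$, which is (2).

Let $s$ be the midpoint of $J$, and let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$. Put

$$I(z)=-\log\mathbb P_0(z)-H,\qquad L=K\sqrt{\log N},\qquad\eta=N^{-16},\qquad B=K^2/2+16,$$

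where $K$ is fixed in Step 4. Note that $I\in\mathcal L$, and that $\delta\le\eta$ for large $N$. The weights $\mu(z)=\mathbb P_0(z)\varphi_L(I(z))$ do not depend on $\theta$. They satisfy $\mu\le\mathbb P_0$ and

$$\mu(z)\le e^{-H-I-I^2/(2L^2)}\le e^{-H+L^2/2}=\eta\delta.\tag{3}$$

We compare the two functionals

$$\Lambda_J(f)=\sum_z\mu(z)f(z)\,\delta^{-1}\mathbf 1_J(T(z)),\qquad\Lambda(f)=\sum_z\mu(z)f(z)\,\varphi_\eta(T(z)-s).$$

*Step 1: the functionals are close.* We claim that every fixed $f$ with $|f|\le1$ satisfies

$$\mathbb E_\theta(\Lambda_J(f)-\Lambda(f))^2\le C\eta.\tag{4}$$

The kernel $k=\delta^{-1}\mathbf 1_J-\varphi_\eta(\cdot-s)$ has

$$\textstyle\int k=0,\qquad\int|k|\le2,\qquad\int|t-s||k(t)|\,dt\le2\eta,\qquad|k|\le1/\delta.$$

At most one scenario has $|z_i|<\kappa/2$ for all $i$. By (3) it contributes at most $\eta$ to $|\Lambda_J(f)-\Lambda(f)|$, so we discard it. It remains to bound the sum of $\mu(z)\mu(z')\,|\mathbb E_\theta k(T(z))k(T(z'))|$ over pairs of other scenarios.

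Call an index pair $\{i,l\}$ *good* if $|z_iz'_l-z_lz'_i|\ge\kappa^2/4$. The contribution of $\theta_i,\theta_l$ to $(T(z),T(z'))$ is then uniform on a parallelogram of area at least $c$ and perimeter at most $C$. There are three cases.

(a) *There are two disjoint good pairs.* The convolution of two such uniform densities is $C$-Lipschitz, and hence so is the density $h$ of $(T(z),T(z'))$. Replacing $h(t,t')$ by $h(t,t')-h(s,t')$ does not change its integral against $k(t)k(t')$. The expectation is therefore $O(\eta)$.

(b) *There is a good pair, but no two disjoint ones.* Then $h\le C$ and the expectation is $O(1)$. Under $\mathbb P_0\otimes\mathbb P_0$, a given index pair is good with probability at least $\kappa^2$. Indeed, $|z_i|\ge\kappa/2$ has probability at least $\kappa$, and then at most one value of $z'_l$ fails. Disjoint index pairs are independent, so this case has total weight at most $Ce^{-cN}$.

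(c) *There is no good pair.* Choose $i$ with $|z_i|\ge\kappa/2$. Then $z'_i$ determines $z'$, so each $z$ has at most $1/\kappa$ partners $z'$. The density of $T(z)$ is bounded, so the expectation is $O(1/\delta)$. By (3), this case contributes $O(\eta)$.

This proves (4). Apply it to the $O(N^3)$ indicators that prescribe at most three coordinates of $z$. By Chebyshev's inequality, with probability $1-O(N^{-3})$,

$$|\Lambda_J(f)-\Lambda(f)|\le N^{-5}\quad\text{for all these indicators }f.\tag{5}$$

*Step 2: a Fourier formula.* Draw $z$ from $\mathbb P_0$, and let $g_1,g_2$ be independent standard normal variables. Put $W=(T+\eta g_1,\,I+Lg_2)$. Let $\Sigma$ be its covariance matrix, and set $q(t)=t^\top\Sigma t$ and $Z=2\pi\sqrt{\det\Sigma}$.

We have $cN\le\mathbb E_0T^2\le CN$ and $\mathbb E_0I^2\le CN$, so $Z\le CN$. Moreover,

$$q(t)\ge cL^2|t|^2.\tag{6}$$

Indeed, if $|t_2|\le c|t_1|$ then $t_1T+t_2I$ has variance at least $cNt_1^2$. Otherwise the term $L^2t_2^2$ suffices.

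Let $0\ne U\in\mathcal L$ be orthogonal to $T$. Write $U=\langle\lambda,W\rangle+R$ with $R$ orthogonal to both coordinates of $W$. Split $R=\sum_{i=0}^NR_i$ and $W=\sum_{i=0}^NW^i$ into independent centered terms, with index $0$ for the Gaussian parts. Since $R_0=-\lambda_1\eta g_1-\lambda_2Lg_2$ and $U\neq0$, we have $R\ne0$. Scale $U$ so that $\|R\|_2=1$.

Then $|\lambda_2|\le1/L$. Orthogonality of $U$ to $T$ gives $\lambda_1\Sigma_{11}+\lambda_2\Sigma_{12}=0$, so $|\lambda_1|\le C/L$. In particular $\|U\|_2\le C\sqrt N$. The sup norm and $L^2$ norm are comparable for functions of one coordinate, and therefore

$$\textstyle\sum_{i\ge1}\|R_i\|_\infty\le C\sqrt N,\qquad\sum_{i\ge1}\|U_i\|_\infty\le CN.\tag{7}$$

The signed measure $\mathbb E[R^j;W\in\cdot\,]$ has a Schwartz density. Evaluating it at $(s,0)$ gives

$$\Lambda\big((U-\lambda_1s)^j\big)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-\mathrm it_1s}\,\mathbb E\big[R^je^{\mathrm i\langle t,W\rangle}\big]\,dt,\qquad j=0,1,2,3.\tag{8}$$

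*Step 3: small frequencies.* Put $a_i=\|R_i\|_2$ and $b_i=\|\langle t,W^i\rangle\|_2$. Then $\sum a_i^2=1$, $\sum b_i^2=q(t)$, and $b_i\le C|t|$ for $i\ge1$. Let $\chi_j$ be the $j$th derivative at $\zeta=0$ of

$$\textstyle\sum_{i=0}^N\log\mathbb E\exp(\zeta R_i+\mathrm i\langle t,W^i\rangle).$$

The term $i=0$ is exactly quadratic. For $|t|\le t_0$, with $t_0$ small in terms of $\kappa,\Theta$ alone, Taylor expansion of the other terms gives

$$\chi_0=-q/2+O(|t|q),\qquad\chi_1=O(|t|\sqrt q),\qquad\chi_2=1+O(|t|),\qquad\chi_3=O(1).$$

For $\chi_1$, the linear term $\mathrm i\,\mathbb E[R\langle t,W\rangle]$ vanishes, and the remainder is $O(\sum_{i\ge1}a_ib_i^2)$. We take $t_0$ so small that $|e^{\chi_0}|\le e^{-q/4}$.

For $j=0,1,2,3$, the expectation in (8) is $e^{\chi_0}$ multiplied by

$$1,\qquad\chi_1,\qquad\chi_2+\chi_1^2,\qquad\chi_3+3\chi_1\chi_2+\chi_1^3,$$

respectively. Substitute $v=\Sigma^{1/2}t$, so that $|t|\le C|v|/L$ by (6). By dominated convergence, $Z$ times the contribution of $|t|\le t_0$ to (8) equals

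$$1+o(1),\qquad o(1),\qquad1+o(1),\qquad O(1),\tag{9}$$

respectively. These estimates are uniform in $\theta$, $s$ and $U$.

*Step 4: large frequencies.* Put $\phi_i(t)=\mathbb Ee^{\mathrm i\langle t,W^i\rangle}$ and

$$\Pi(t)=\max_{|\mathcal F|\le3}\ \prod_{i\in[N]\setminus\mathcal F}|\phi_i(t)|\le1,$$

which does not depend on $U$. Expanding $R^j$ and using (7), the integrand in (8) is at most

$$CN^{3/2}\,e^{-(\eta^2t_1^2+L^2t_2^2)/4}\,\Pi(t)\tag{10}$$

in modulus. Set $K=7/t_0$. The integral of (10) over $|t_1|<t_0/2\le|t_2|$ is then $O(N^{-3/2})$.

Now let $|t_1|\ge t_0/2$. The quantity $|\phi_i(t)|^2$ is an average of terms $\cos(\theta_it_1(x-x')+\text{const})$ over pairs of atoms $x,x'$. For $x\ne x'$, such a term has $\theta_i$-mean at most $1-c$. Hence $\mathbb E_\theta|\phi_i(t)|^2\le1-c$, and independence gives $\mathbb E_\theta\Pi(t)\le CN^3e^{-cN}$. The Gaussian factor in (10) has integral $O(N^{16})$. By Markov's inequality, the integral of (10) over $|t_1|\ge t_0/2$ is at most $e^{-cN}$ with probability $1-O(e^{-cN})$.

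On this event, $Z$ times the contribution of $|t|>t_0$ is $o(1)$ for all $U$ simultaneously.

*Step 5: conclusion.* Since $\lambda_1s=o(1)$, the numbers $Z\Lambda(U^j)$ also satisfy (9). Let $C_*\geq1$ bound $|Z\Lambda(U^3)|$, and put $\psi(u)=u(u+C_*)^2$. Then $Z\Lambda(\psi(U))\ge C_*-o(1)$, so $\Lambda(\psi(U))\ge c/N$.

By (7), $\psi(U)$ is a combination of the indicators in (5) with total absolute coefficient $O(N^3)$. Hence

$$\Lambda_J(\psi(U))\ge c/N-O(N^{-2})>0.$$

Some scenario with $T(z)\in J$ thus has $\psi(U(z))>0$, and so $U(z)>0$. □

### 2.2 The entropy law

Lemma 1 supplies the nearly constant couplings. A counting argument shows that they are optimal up to polynomial factors.

**Theorem 1.** *Let $\nu_1,\nu_2,\dots$ be $\kappa$-regular laws with means $\bar y_i$, and suppose that $H_d:=\sum_{i\le d}H(\nu_i)\to\infty$. For a coupling $Y$ of $\nu_1,\dots,\nu_d$, put $T=\sum_{i\le d}\theta_i(Y_i-\bar y_i)$. There is $B=B(\kappa,\Theta)$ such that, for almost all exposures and all large $d$:*

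*(i) some coupling satisfies $|T|\le d^Be^{-H_d}$ and $\mathbb E[T\mid Y_1]=0$;*

*(ii) if some $\nu_i$ has no atom at $\bar y_i$, then every coupling satisfies $\mathbb E|T|\ge d^{-4}e^{-H_d}$.*

*Proof.* Center all the laws, which at worst halves $\kappa$.

(i) Condition on $\theta_1$. Let $N$ be the number of nonconstant laws among $\nu_2,\dots,\nu_d$, and let $T'$ be their weighted sum. Then $N\to\infty$. For each atom $y$ of $\nu_1$, put $s=-\theta_1y$ and apply Lemma 1 to these $N$ laws with the windows $[s-\delta,s]$ and $[s,s+\delta]$. By the Borel–Cantelli lemma, all these applications succeed for all large $N$, almost surely.

Relation (2) is linear in $\mathbb Q$. A mixture $\mathbb Q_y$ of the two resulting laws therefore satisfies (2), together with $|T'-s|\le\delta$ and $\mathbb E_{\mathbb Q_y}T'=s$.

Draw $Y_1$ from $\nu_1$, and then the other coordinates from $\mathbb Q_{Y_1}$. Since $\mathbb EY_1=0$, averaging (2) shows that the marginals are correct. We have $|T|\le\delta$ and $\mathbb E[T\mid Y_1]=0$. As $N\le d$ and $H(\nu_1)\le C$, the claim follows after increasing $B$ by one.

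(ii) Let $\mathbb P_0$ be the product of all $d$ laws, and put $I=-\log\mathbb P_0-H_d$. Under every coupling, $\mathbb EI=0$ and $I\ge-Cd$. Hence $\{I\le1\}$ has probability at least $1/(1+Cd)$.

This set contains at most $e^{H_d+1}$ scenarios. One fixed coordinate is bounded away from zero in all of them, so each satisfies $|T(z)|\le d^{-2}e^{-H_d}$ with $\theta$-probability at most $Cd^{-2}e^{-H_d}$. By a union bound and Borel–Cantelli, none of them does so for large $d$. Thus $\mathbb E|T|\ge d^{-2}e^{-H_d}/(1+Cd)$. □

For symmetric two-point laws, Theorem 1 recovers the rate $2^{-d}$ of number partitioning. In that case a single scenario and its negative already form a coupling. No such symmetry is available in general.

## 3 Fréchet inequalities with marginal moments

Fix $n\ge1$. Let $m=(m_1,\dots,m_{2n})$ have a positive definite Hankel matrix $(m_{j+l})_{j,l=0}^n$, where $m_0=1$. Let $\mathcal P(m)$ be the set of laws on $\mathbb R$ with these moments.

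We begin with a classical construction. Let $\gamma_r$ be the total weight of the $r$ largest nodes of the $n$-point Gauss quadrature rule of $m$, so that $0=\gamma_0<\dots<\gamma_n=1$.

**Lemma 2** (Canonical law). *If $\gamma_{r-1}<\alpha<\gamma_r$, then $\mathcal P(m)$ contains a law with atoms $x_0<\dots<x_n$ whose $r$ largest atoms have total mass $\alpha$.*

*Proof.* The moments determine a Jacobi matrix of order $n+1$, except for its last diagonal entry $t$. For every $t$, its spectral measure at the first coordinate vector lies in $\mathcal P(m)$, has $n+1$ atoms, and varies continuously with $t$. As $t\to\pm\infty$, one atom escapes to $\pm\infty$ with vanishing mass, and the others converge to the Gauss rule. The mass of the $r$ largest atoms thus tends to $\gamma_r$ at $-\infty$ and to $\gamma_{r-1}$ at $+\infty$. □

We call this law *canonical*. Its $r$ largest atoms are the *tail atoms*, and the others are the *body atoms*. Its $\alpha$-tail is denoted by $\nu$ and has mean $\bar y$. The next proof shows that the canonical law is the unique maximizer of the CVaR in $\mathcal P(m)$.

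**Definition 2** (Regular moments). *The vector $m$ is $\kappa$-regular if its canonical law exists and is $\kappa$-regular.*

Any finite list of moment vectors is $\kappa$-regular for some $\kappa$, except at finitely many levels $\alpha$. Scaling by exposures in $\Theta$ changes $\kappa$ only by a constant factor.

Two lemmas describe the cost of leaving the canonical law. The first shows that displacing the atoms costs at least quadratically, and changing their masses costs at least linearly.

**Lemma 3** (Stability). *Let $m$ be $\kappa$-regular, let $X$ have law in $\mathcal P(m)$, and let $\mathbb P(A)=\alpha$. Then $\epsilon:=\bar y-\mathbb E[X\mid A]\ge0$. On $A$, let $\hat X$ be a tail atom nearest to $X$. For every tail atom $x$,*

$$\mathbb E[(X-\hat X)^2\mid A]\le C\epsilon,\qquad|\mathbb P(\hat X=x\mid A)-\nu(x)|\le C\epsilon.$$

*Proof.* Put $k=n-r$. There is a unique polynomial $p$ of degree at most $2n$ with prescribed $p(x_0)$, prescribed derivatives at all atoms, and prescribed increments $p(x_{j+1})-p(x_j)$ for $j\ne k$. Indeed, these are $2n+1$ conditions, and zero data give $p'$ at least $2n$ zeros. The solution depends continuously on the atoms.

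Choose $p$ with $p=p'=0$ at the body atoms, and with $p'=1$ and $p(x)=x-\tau$ at the tail atoms, for some $\tau$. Put $\bar p(x)=p(x)-(x-\tau)$.

By Rolle's theorem, $p''$ has two zeros in each open gap between atoms other than $(x_k,x_{k+1})$. This accounts for $2n-2$ zeros, and $p''\not\equiv0$. So $p$ has degree exactly $2n$, and these are all the zeros of $p''$, each simple.

Since $p'$ rises from $0$ to $1$ on $[x_k,x_{k+1}]$, we have $p''>0$ there, at every atom, and outside $[x_0,x_n]$. In each body gap $p'$ has exactly one zero, so $p>0$ there. Likewise $\bar p>0$ in each tail gap. It follows that $p\ge0$ on $(-\infty,x_{k+1}]$ and $\bar p\ge0$ on $[x_k,\infty)$. Strict convexity on the middle gap gives $x_k<\tau<x_{k+1}$.

Consequently $p$ and $\bar p$ are nonnegative on $\mathbb R$. Their real zeros are the body atoms and the tail atoms, respectively, each of order exactly two. Put $\rho(t)=t^2+t^{2n}$. The set of $\kappa$-regular canonical laws is compact, so

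$$p(x)\ge c\,\rho(\operatorname{dist}(x,\text{body})),\qquad\bar p(x)\ge c\,\rho(\operatorname{dist}(x,\text{tail})).$$

Evaluating $\mathbb Ep(X)$ under the canonical law gives $\alpha(\bar y-\tau)$. Hence

$$\mathbb E[\bar p(X)\mathbf 1_A]+\mathbb E[p(X)\mathbf 1_{A^c}]=\alpha\epsilon.$$

On $A^c$, let $\hat X$ be a body atom nearest to $X$. We obtain $\epsilon\ge0$ and $\mathbb E\rho(X-\hat X)\le C\epsilon$.

For the masses, interpolate a polynomial $P$ of degree at most $2n$ with $P'=0$ at all atoms, $P=0$ on the body, and $P=a+\mathbf 1_{\{x\}}$ on the tail, for some constant $a$. Taylor's formula gives $|P(X)-P(\hat X)|\le C\rho(X-\hat X)$. Finally,

$$\mathbb EP(X)=\alpha a+\alpha\nu(x),\qquad\mathbb EP(\hat X)=\alpha a+\alpha\,\mathbb P(\hat X=x\mid A).\qquad\square$$

The second lemma shows that noise with conditional mean zero costs at most quadratically.

**Lemma 4** (Restoring the moments). *Let $m$ be $\kappa$-regular and let $Y$ have its canonical law. Let $|\xi|\le M$, and put $e=\mathbb E|\mathbb E[\xi\mid Y]|+\mathbb E\xi^2$. Then there is $X$ with law in $\mathcal P(m)$ such that $X\ge Y+\xi-Ce$.*

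*Proof.* Put $v(x)=(x,\dots,x^{2n})$. We claim that the convex cone generated by

$$\pm v'(x_j)\quad\text{and}\quad v(x_j+h)-v(x_j),\qquad 0\le j\le n,\ h>0,$$

is $\mathbb R^{2n}$. Otherwise some nonconstant polynomial $P$ of degree at most $2n$ has $P'(x_j)=0$, and $P(x)\ge P(x_j)$ for all $x>x_j$. Then $P'$ is positive just to the right of every atom. Each interval $(x_j,x_{j+1}]$ thus contains an even and positive number of its zeros, counted with multiplicity. Together with $x_0$ this gives $2n+1$ zeros, a contradiction.

Finitely many generators suffice. Index their jumps by $l$, with size $h_l$ and starting atom $x_{j(l)}$. On $\{Y=x_j\}$, obtain $X$ from $Y+\xi$ by adding a shift $\sigma_j$ and at most one jump. The jump $h_l$ is used with probability $t_l\ge0$ when $j(l)=j$, independently of $\xi$.

All mixed moments $\mathbb E[\xi^k\mathbf 1_{Y=x_j}]$ with $1\le k\le2n$ are $O(e)$. If $\omega_j$ are the canonical masses, then

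$$\mathbb Ev(X)=m+\sum_j\omega_j\sigma_jv'(x_j)+\sum_l\omega_{j(l)}t_l\big(v(x_{j(l)}+h_l)-v(x_{j(l)})\big)+O(|\sigma|^2+|t|^2+e).$$

Represent each signed coordinate vector in the cone, and combine these representations according to the signs of the coordinates of $u\in\mathbb R^{2n}$. This gives a continuous, positively homogeneous map $u\mapsto(\sigma,t)$, with $t\ge0$, that makes the linear term equal to $u$. For all nearby canonical laws, the same map makes it differ from $u$ by at most $|u|/4$.

By compactness we therefore have, with uniform constants and for small $u$,

$$\mathbb Ev(X)=m+u+\Phi(u),\qquad|\Phi(u)|\le|u|/4+C_1|u|^2+C_1e,$$

where $\Phi$ is continuous. If $e$ is below a small constant $e_0$, then $-\Phi$ maps the ball of radius $2C_1e$ into itself. Brouwer's theorem gives $u$ with $\mathbb Ev(X)=m$. The shifts are $O(e)$ and the jumps are positive, as required. If $e\ge e_0$, take $X=Y$. □

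Now let $\mathcal P_i=\mathcal P(m^i)$, with tails $\nu_i$ and tail means $\bar y_i$. Until Theorem 3 we absorb the exposures into the moments. Lemma 3 gives $F(\mathrm{CVaR},\mathcal M)=\sum_i\bar y_i$, attained by placing all tails on one event.

Take any coupling $Y$ of the tails, and any $|\xi_i|\le M$ with $\sum_i(Y_i+\xi_i)=\sum_i\bar y_i$. Then

$$G_d\le C\sum_{i=1}^d\Big(\mathbb E\big|\mathbb E[\xi_i\mid Y_i]\big|+\mathbb E\xi_i^2\Big).\tag{11}$$

To see this, use $(Y,\xi)$ on an event of probability $\alpha$. On its complement, use the bodies of the canonical laws and $\xi=0$. Then apply Lemma 4 to each risk.

For $\mathcal I\subseteq[d]$, let $V(\mathcal I)$ be the least variance of $\sum_{i\in\mathcal I}Y_i$ over couplings of the tails.

**Theorem 2.** *Let $d\ge2$, let $m^1,\dots,m^d$ be $\kappa$-regular, and put $\mathcal I=[\lfloor d/2\rfloor]$. With constants depending only on $n,\alpha,\kappa$,*

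$$c\,\frac{V([d])}{d}\ \le\ G_d\ \le\ C\,\frac{V(\mathcal I)+V([d]\setminus\mathcal I)}{d}\ \le\ \frac{C'}{d}.$$

*Moreover, $G_d=0$ if and only if the tails are jointly mixable.*

*Proof.* For the lower bound, suppose that a feasible joint law has $S_d\ge\beta$ on an event $A$ of probability $\alpha$. All expectations below are conditional on $A$. Put $g=\sum_i\bar y_i-\beta$ and $\epsilon_i=\bar y_i-\mathbb EX_i\ge0$. Then

$$\textstyle\sum_i\epsilon_i+\mathbb E(S_d-\beta)=g.$$

We show that $V([d])\le Cdg$. This is trivial for $g>d$, so assume $g\le d$.

Let $\hat S=\sum_i\hat X_i$, with $\hat X_i$ from Lemma 3. Since $|\hat S-\beta|\le Cd$, we have

$$|\hat S-\beta|\le|\hat S-S_d|+\min(Cd,S_d-\beta).$$

Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E(\hat S-\beta)^2\le Cdg$. Changing each $\hat X_i$ with probability at most $C\epsilon_i$ produces $Y_i$ with law $\nu_i$, and $\mathbb E(\sum_iY_i-\hat S)^2\le Cd\sum_i\epsilon_i$. Hence $V([d])\le Cdg$. Now let $\beta$ increase to $F(\mathrm{VaR},\mathcal M)$.

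For the upper bound, take independent optimal couplings of the two halves, with centered sums $T_1$ and $T_2$. Put

$$\xi_i=-T_2/|\mathcal I|\quad(i\in\mathcal I),\qquad\xi_i=-T_1/(d-|\mathcal I|)\quad(i\notin\mathcal I).$$

These variables are bounded, and $\mathbb E[\xi_i\mid Y_i]=0$ by independence. Inequality (11) gives the claim.

The last inequality is the usual rearrangement argument. Suppose that two scenarios of a variance-minimizing coupling have sums more than $2/\kappa$ apart. Exchanging a coordinate in which the larger scenario is larger, on equal small masses, lowers the variance. Hence $V(\cdot)\le C$.

Finally, $G_d=0$ forces $V([d])=0$. The converse is (11) with $\xi=0$. □

In particular, the gap is zero whenever $\alpha<\gamma_1(m^i)$ for all $i$, since every tail is then a point mass. For $n=1$ we have $\gamma_1=1$, which explains why means and variances never separate the two bounds.

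**Theorem 3.** *Let $m^1,m^2,\dots$ be $\kappa$-regular, with tails $\nu_i$ such that $H_d=\sum_{i\le d}H(\nu_i)\to\infty$. There is $B$ such that, for almost all exposures and all large $d$,*

$$d^{-10}e^{-2H_d}\le G_d\le d^Be^{-2H_d}.$$

*For the lower bound we assume that some $\nu_i$ has no atom at its mean.*

*Proof.* The scaled risks $\theta_iX_i$ are uniformly regular, and their tails are the scaled $\nu_i$. Theorem 1(ii) gives $V([d])\ge d^{-8}e^{-2H_d}$, so the lower bound follows from Theorem 2.

Let $\delta_d$ be the bound in Theorem 1(i). If $\delta_d\le1$, apply (11) to that coupling, with $\xi_1=-T$ and all other $\xi_i=0$. This gives $G_d\le C\delta_d^2$. If $\delta_d>1$, the same inequality follows from Theorem 2. □

With four moments each tail has at most two atoms, so the extra assumption follows from $H_d\to\infty$.

## 4 Fréchet inequalities with marginal histograms

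Suppose now that $\mathcal P_i$ prescribes the probabilities of finitely many disjoint, bounded, right-closed bins that carry all the mass. The bins may have any widths and may differ between risks.

Moving each bin's mass to its right edge can only increase VaR and CVaR. Let $\nu_i$ be the $\alpha$-tail of the resulting law, with mean $\bar y_i$. Then $F(\mathrm{CVaR},\mathcal M)=\sum_i\theta_i\bar y_i$. These atoms cannot absorb noise as in Lemma 4, and the exponent is halved.

**Theorem 4.** *Let the histogram tails $\nu_1,\nu_2,\dots$ be $\kappa$-regular, with $H_d=\sum_{i\le d}H(\nu_i)\to\infty$. There is $B$ such that, for almost all exposures and all large $d$,*

$$d^{-5}e^{-H_d}\le G_d\le d^Be^{-H_d}.$$

*For the lower bound we assume that some $\nu_i$ has no atom at its mean.*

*Proof.* By Fact 1, $G_d$ is the minimum of $\operatorname{ess\,sup}(-T)$ over couplings, where $T=\sum_i\theta_i(Y_i-\bar y_i)$. Since $\mathbb ET=0$,

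$$\tfrac12\mathbb E|T|\le\operatorname{ess\,sup}(-T)\le\operatorname{ess\,sup}|T|.$$

Apply Theorem 1. □

With a common bin width and unit exposures, the worst-case VaR lies on a lattice of that width. The gap then need not tend to zero, but the linear program of Van Parys et al. (2016) applies. Generic exposures destroy the lattice and with it the small size of that program. Theorem 4 shows that they also make the CVaR bound exponentially accurate when $H_d$ grows linearly.

## 5 Extensions

### 5.1 Identical risks

We return to moment information, now with $m^i=m$ and $\theta_i=1$ for all $i$. Suppose that the tail has $r\ge2$ atoms. Let $w\in\mathbb R^r$ list their masses under $\nu$, and let $y\in\mathbb R^r$ list their deviations from $\bar y$. The sum can take only polynomially many values, and Diophantine approximation takes the place of entropy.

**Theorem 5.** *(i) If $r=2$, then $c\|dw_1\|_{\mathbb Z}/d\le G_d\le C\|dw_1\|_{\mathbb Z}/d$ for all $d\ge2$.*

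*(ii) For almost every $m$ whose tail has $r\ge2$ atoms, and every $\epsilon>0$,*

$$d^{-(2r-3)-\epsilon}\le G_d\le d^{-(2r-3)+\epsilon}.$$

*The upper bound holds for all large $d$, and the lower bound holds outside a set of density zero.*

*Proof.* Let $N\in\mathbb Z^r$ count how many risks take each tail atom, so that the centered sum is $T=\langle y,N\rangle$. Every coupling has $\mathbb EN=dw$. Conversely, any random count vector with this mean yields a coupling, by assigning the atoms in uniformly random order.

(i) Here $T=(y_1-y_2)(N_1-dw_1)$. The least variance of $N_1$ is $\vartheta(1-\vartheta)$, where $\vartheta$ is the fractional part of $dw_1$. Theorem 2 gives the lower bound.

For the upper bound, use the optimal $N_1$ with a random order, and put $\xi_i=-T/d$. For the $j$th atom $x$, exchangeability gives

$$\mathbb E[T\mathbf 1_{Y_i=x}]=\mathbb E[TN_j]/d=O(\vartheta(1-\vartheta)/d).$$

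Each summand of (11) is therefore $O(\vartheta(1-\vartheta)/d^2)$.

(ii) For almost every $y\in\mathbb R^r$ and every $\epsilon>0$, there is $c>0$ with

$$|\langle y,u\rangle|\ge c\,\big(1+|\textstyle\sum_ju_j|\big)^{-1}|u|^{-(r-2)-\epsilon}\qquad\forall u\in\mathbb Z^r\setminus\{0\}.\tag{12}$$

This follows from Borel–Cantelli, since on a bounded box the violations with $R\le|u|\le2R$ have total measure $O(R^{-\epsilon}\log R)$.

Canonical laws with $r$ tail atoms are parametrized by an open subset of $\mathbb R^{2n}$. The map to $y$ is a submersion: moving the atoms spans the hyperplane $w^\perp$, and moving the tail masses adds the direction $(1,\dots,1)$. The smooth map to $m\in\mathbb R^{2n}$ sends null sets to null sets. Hence (12) holds for almost every $m$.

For the upper bound, work in the hyperplane $\sum_ju_j=0$. By (12), the convex body

$$|u|\le R,\qquad|\langle y,u\rangle|\le cR^{-(r-2)-\epsilon}$$

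contains no nonzero integer point when $c$ is small. Its volume is at least $c'R^{-\epsilon}$. Minkowski's second theorem bounds the product of its successive minima by a constant divided by this volume (Cassels, 1959). So there are $r-1$ independent integer vectors $u^l$ in the hyperplane with

$$|u^l|\le CR^{1+\epsilon},\qquad|\langle y,u^l\rangle|\le CR^{-(r-2)}.$$

Take $R=d^{1/(1+2\epsilon)}$. The point $dw$ lies in a cell of the shifted lattice $(d,0,\dots,0)+\sum_l\mathbb Zu^l$. Every vertex $N$ of this cell satisfies $|N-dw|=o(d)$, and so is a count vector for large $d$. Since $\langle y,w\rangle=0$, it also satisfies $|\langle y,N\rangle|\le CR^{-(r-2)}$.

Writing $dw$ as the mean of a random vertex gives $V([d])\le Cd^{-2(r-2)/(1+2\epsilon)}$. Apply this to both halves in Theorem 2, and rename $\epsilon$.

If the lower bound fails at $d$, Theorem 2 gives a count vector with $|\langle y,N\rangle|\le Cd^{-(r-2)-\epsilon/2}$. Suppose that it fails at distinct $d,d'\in[D,2D]$. Applying (12) with $\epsilon/4$ to the difference of their count vectors gives $1+|d-d'|\ge cD^{\epsilon/4}$. There are thus $O(D^{1-\epsilon/4})$ failures in $[D,2D]$. □

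Part (i) shows that the order $1/d$ in Theorem 2 cannot be improved.

### 5.2 Exact computation

The reduction used by Haus (2015) for matrices carries over to moment information.

**Corollary 1.** *For any fixed rational $\alpha\in(0,1)$, it is NP-hard to decide whether $G_d=0$, given four rational moments of each risk and unit exposures.*

*Proof.* Given positive integers $a_1,\dots,a_d$, let $m^i$ be the moments of the law with masses $1-\alpha,\alpha/2,\alpha/2$ at $-a_i,0,a_i$. This law is canonical, and its tail is uniform on $\{0,a_i\}$.

These tails are jointly mixable exactly when some subset of the $a_i$ sums to half their total. Necessity is clear, and for sufficiency we mix the subset with its complement. Theorem 2 completes the reduction from PARTITION. □

## 6 Numerical example

Consider a claim equal to $0$, $1$ or $3$ with probabilities $0.95$, $0.04$ and $0.01$, and take $\alpha=0.05$. An insurer holds $d$ such risks. It knows either their histograms, with unit bins ending at $0,1,2,3$, or their moments $(0.07,\,0.13,\,0.31,\,0.85)$.

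In both classes the worst-case tail puts masses $0.8$ and $0.2$ on $1$ and $3$. Its mean is $1.4$ and its entropy is $h\approx0.5004$. The CVaR bound is therefore $1.4\sum_i\theta_i$ in both, while the gaps are as follows.

| Information | Unit exposures | Almost all exposures |
|---|---|---|
| Histograms | $2(d/5-\lfloor d/5\rfloor)$ | $d^{O(1)}e^{-hd}$ |
| Four moments | of order $\lVert d/5\rVert_{\mathbb Z}/d$ | $d^{O(1)}e^{-2hd}$ |

The first entry follows from Fact 1. The others follow from Theorems 3, 4 and 5.

At sufficiently small levels the moment gap disappears altogether. With four moments and skewness $s$, we have $\gamma_1=\frac12(1-s/\sqrt{s^2+4})$. The three log-normal claims of Van Parys et al. (2016) give $\gamma_1\approx0.060$, $0.171$ and $0.171$. Their four-moment VaR bound thus equals the CVaR bound for every $\alpha\le0.06$.

## 7 Conclusion

With four marginal moments the worst-case VaR is already NP-hard to compute exactly. For regular moment information it nevertheless lies within $O(1/d)$ of a sum of univariate bounds. For generic exposures, under the assumptions of Theorems 3 and 4, the entropy of the worst-case tails determines the error up to polynomial factors.

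These results are asymptotic, and the exponent $B$ produced by our proof is large. The proof also gives no efficient way to find the exponentially accurate couplings. The exact polynomial factors, and the exceptional levels $\alpha=\gamma_r$, remain open.
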